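\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\G}{\mathcal G}
\newcommand{\unit}{\langle\rangle}
\newcommand{\Let}[3]{\mathsf{let}\ #1=#2\ \mathsf{in}\ #3}
\newcommand{\cond}[1]{[\![#1]\!]}
\newcommand{\val}{\operatorname{val}}
\newcommand{\fun}{\operatorname{fun}}
\newcommand{\fst}{\operatorname{fst}}
\newcommand{\snd}{\operatorname{snd}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Succ}{\mathit{Succ}}

\title{On recovering proofs with cut from Herbrand grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof with cuts of an existential sentence induces a higher-order tree grammar whose language is a Herbrand set. We prove a converse. Proofs are measured by their number of quantifier inferences, so quantifier-free reasoning and the size of formul\ae{} are not counted. Consider LK with equality over a universal theory that keeps an infinite binary tree of closed terms distinct. For every $k\ge1$, an acyclic call-by-value grammar of order $k$ and size $s$ that generates a Herbrand set yields a proof with prenex $\Pi_{k+1}/\Sigma_{k+1}$ cuts and $O(s)$ quantifier inferences. The shortest such proof and the smallest such grammar are polynomially related. In pure LK this polynomial relation holds for $\Pi_2/\Sigma_2$ cuts, and for each fixed $k$ when all function symbols are at most unary. With one binary function symbol it fails for every $k\ge2$, even if arbitrary cuts are admitted.
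\end{abstract}

\section{Introduction}

By Herbrand's theorem, a sentence $E=\exists\vec v\,F$ with $F$ quantifier-free is valid exactly when some finite set $H$ of tuples of terms makes $\bigvee_{\vec t\in H}F(\vec t)$ a tautology. A cut-free proof lists such a \emph{Herbrand set}. A proof with cuts only describes one, and the description can be non-elementarily shorter than any list~\cite{Sta79,Ore79}.

Proof grammars isolate this description. They were defined for $\Pi_1$ cuts in~\cite{Het12} and for $\Pi_2$ cuts in~\cite{AHL15}. Afshari, Hetzl and Leigh~\cite{AHL16} then assigned to each proof with prenex $\Pi_2/\Sigma_2$ cuts a typed non-deterministic recursion scheme. That construction has since been extended to all prenex cuts, with schemes of order $n$ for $\Pi_n$ cuts~\cite{AHL20}, and to arbitrary cuts~\cite{AEL}. It is closely related to the extraction of Herbrand sets by functional interpretation~\cite{GK05,Enq26}. All these results lead from a proof to a grammar or program, and discard the cut formul\ae{} on the way.

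Two applications of proof grammars depend on the opposite direction. Cut-introduction~\cite{HLRW14,HLRTW14} compresses a Herbrand set into a grammar and must then find a proof to match it. Lower bounds for proofs obtained from lower bounds for grammars~\cite{EH18} can be sharp only if small grammars give rise to short proofs. Both raise the same question: is a short proof with cuts anything more than a small grammar for a Herbrand set? For $\Pi_1$ cuts it is not, when proofs are measured by their quantifier inferences~\cite{HLRW14}. For $\Pi_2$ cuts, Leitsch and Lettmann~\cite{LL18} exhibit grammars that correspond to no single cut with the prescribed instances, and leave the introduction of several cuts open. We know of no published general converse beyond $\Pi_1$.

Here we ask for a proof of comparable size, without prescribing its instances, and obtain a converse at every level. Let $q_j(E)$ be the least number of quantifier inferences in a proof of $E$ with prenex $\Pi_j/\Sigma_j$ cuts. Each quantifier in a block counts separately. Let $g_k(E)$ be the least size of an acyclic call-by-value grammar of order at most $k$ whose language is a Herbrand set for $E$. The calculus $\mathrm{LK}_T$ is LK with equality and with the quantifier-free consequences of a universal theory $T$ as axioms. We say that $T$ \emph{has addresses} if it keeps a binary tree of closed terms distinct. Full definitions are given in Sections~\ref{sec:LK} and~\ref{sec:grammars}.

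\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $T$ be a consistent universal theory with addresses, let $E$ be a prenex existential sentence valid in $T$, and let $k\ge1$. Then, in $\mathrm{LK}_T$,
\[
q_{k+1}(E)\le C\,g_k(E)\qquad\text{and}\qquad g_k(E)\le C\,q_{k+1}(E)^3 .
\]
\end{theorem}

The usual universal theories of arithmetic have addresses. Moreover, any equality-free sentence can be placed over a theory with addresses without changing its Herbrand sets. For pure LK, which has neither equality nor a theory, the answer depends on the order and on the signature.

\begin{theorem}\label{thm:pure}
For every $k\ge1$ there is a polynomial $p_k$ with the following property. Let $E$ be a valid equality-free prenex existential sentence. If $k=1$, or if all function symbols of $E$ have arity at most $1$, then in pure LK
\[
q_{k+1}(E)\le p_k(g_k(E))\qquad\text{and}\qquad g_k(E)\le p_k(q_{k+1}(E)).
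\]
\end{theorem}

Write $2_0(n)=n$ and $2_{i+1}(n)=2^{2_i(n)}$.

\begin{theorem}\label{thm:fail}
There are valid prenex existential sentences $E_h$, $h\ge1$, in a fixed finite equality-free language with one binary function symbol, such that
\begin{enumerate}
\item every proof of $E_h$ in pure LK, with cuts on arbitrary formul\ae, has at least $h/2$ quantifier inferences;
\item for each $k\ge2$ there is a constant $C_k$ such that $g_k(E_h)\le C_k n$ whenever $n\ge1$ and $3h+1\le 2_{k-1}(n)$.
\end{enumerate}
\end{theorem}

As in~\cite{HLRW14,LL18}, the measure ignores the propositional part of a proof. The cut formul\ae{} constructed below have few quantifiers but can have very large matrices, and we claim no polynomial bound on the number of symbols.

\section{The systems LK and $\mathrm{LK}_T$}\label{sec:LK}

We use the one-sided rules of~\cite{AHL16}: $\lor$, $\land$, $\forall$, $\exists$, cut, weakening, contraction and permutation. Formul\ae{} are in negation normal form and $\bar A$ is the dual of $A$. We write $\Gamma\Rightarrow\Delta$ for the sequent $\bar\Gamma,\Delta$ and leave structural rules implicit. The language contains a constant $c$.

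Let $T$ be a consistent universal theory with equality. A formula or sequent is \emph{valid} if it holds in every model of $T$ under every assignment. The axioms of $\mathrm{LK}_T$ are the valid quantifier-free sequents. In \emph{pure} LK there is no equality and no theory, so the axioms are the quantifier-free tautologies. One could instead derive these axioms propositionally from atomic axioms and from instances of $T$ and of the equality axioms. This would add no quantifier inference.

A prefix is $\Pi_j$ if it consists of $j$ alternating, possibly empty, blocks of which the first is universal. A \emph{$\Pi_j$ cut} is a cut in which one of the two dual cut formul\ae{} is prenex with a $\Pi_j$ prefix. Throughout, $E=\exists v_1\dotsm\exists v_m F$ is a sentence with $m\ge1$ and $F$ quantifier-free. A \emph{Herbrand set} for $E$ is a finite set $H$ of $m$-tuples of closed terms such that $\bigvee_{\vec t\in H}F(\vec t)$ is valid.

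The theory $T$ \emph{has addresses} if there are terms $d_0(x)$, $d_1(x)$ and a closed term $a_0$ such that, in every model of $T$, the terms $d_{i_l}(\dotsm d_{i_1}(a_0)\dotsm)$ have different values for different binary sequences $i_1\dots i_l$. In arithmetic one can take $x+x$, $x+x+1$ and $1$.

Another example is the theory $T_0$ which states that two new unary function symbols $d_0,d_1$ are injective and have disjoint ranges not containing $c$. Every structure on the algebra of closed terms is a model of $T_0$. Hence a closed equality-free quantifier-free formula is valid in $T_0$ only if it is a tautology, and an equality-free $E$ has the same Herbrand sets over $T_0$ as in pure logic.

The following lemma takes care of all manipulation of prenex forms.

\begin{lemma}\label{lem:copy}
Let $\Gamma$ be a sequent of prenex formul\ae{} with $r$ quantifiers in total. Suppose the bound variables are named and linearly ordered so that every prefix is strictly increasing, no variable is universally quantified in two formul\ae, and the disjunction of the matrices is valid. Then $\Gamma$ has a cut-free proof with $r$ quantifier inferences.
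\end{lemma}
\begin{proof}
Build the proof from the root upwards, treating the bound variables in order. For each one choose a new free variable. Use it first as the eigenvariable of the universal quantifier, if there is one, and then as the witness for all existential quantifiers on that variable. The topmost sequent is an axiom.
\end{proof}

\section{Grammars}\label{sec:grammars}

We write acyclic recursion schemes as simply typed expressions. A non-terminal $A$ with productions $A\,x\to e_1\mid e_2$ becomes a declaration $\Let{A}{\lambda x.\,(e_1\mid e_2)}{\dotsm}$. Declarations are not recursive, which expresses acyclicity.

\subsection{Terms and types}

The \emph{types} are generated from $o$ (first-order terms) and $\epsilon$ (the unit type) by $\times$ and $\to$. Put $o^0=\epsilon$ and $o^{l+1}=o\times o^l$. The types $o$ and $\epsilon$ have order $0$, and
\[
\ord(\rho\times\rho')=\max\{\ord\rho,\ord\rho'\},\qquad
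\ord(\rho\to\rho')=\max\{\ord\rho+1,\ord\rho'\}.
\]
\emph{Expressions} are built from typed variables, with the usual typing rules, by
\[
x,\quad t,\quad \unit,\quad (e_1,e_2),\quad \lambda x.e,\quad e_1e_2,\quad e_1\mid e_2,\quad \Let{p}{e_1}{e_2}.
\]
Here $t$ is a first-order term in variables of type $o$, and the pattern $p$ is a variable or a pair of variables. The two sides of a choice $e_1\mid e_2$ have the same type.

A \emph{grammar} $\G$ is a closed expression of type $o^m$. Its \emph{order} is the largest order of the type of a subexpression. The \emph{size} $|e|$ of an expression is the sum of the lengths of the types of its subexpression occurrences, with one exception: a first-order term $t$ counts as a single subexpression and contributes one plus the number of its distinct variables. Thus the function symbols inside a term are counted neither in a grammar nor in a quantifier inference.

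A grammar is \emph{context-free} if it has the form
\[
\Let{A_1}{\lambda x_1.e_1}{\dotsm\ \Let{A_l}{\lambda x_l.e_l}{e_0}},
\]
where the $x_i$ have order $0$, the $A_i$ are used only as heads of applications, and all other subexpressions of $e_0,\dots,e_l$ have order $0$. These are acyclic inside-out context-free tree grammars whose non-terminals may return tuples.

\subsection{Language}

A \emph{value} is a closed first-order term, $\unit$, a closed abstraction, or a pair of values. Closed expressions are evaluated by the axiom $w\Downarrow w$, for values $w$ other than pairs, and the rules
\begin{gather*}
\frac{e_1\Downarrow w_1\quad e_2\Downarrow w_2}{(e_1,e_2)\Downarrow(w_1,w_2)}
\qquad\qquad
\frac{e_1\Downarrow\lambda x.e\quad e_2\Downarrow w'\quad e[x:=w']\Downarrow w}{e_1e_2\Downarrow w}
\\[1ex]
\frac{e_i\Downarrow w}{e_1\mid e_2\Downarrow w}\ (i=1,2)
\qquad\qquad
\frac{e_1\Downarrow w'\quad e_2[p:=w']\Downarrow w}{\Let{p}{e_1}{e_2}\Downarrow w}
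\end{gather*}
Evaluation preserves types, and a value evaluates only to itself. The \emph{language} of $\G$ is $L(\G)=\{\vec t:\G\Downarrow\vec t\,\}$. By normalisation for the simply typed $\lambda$-calculus, evaluation terminates whichever choices are made. By K\"onig's lemma, $\G$ therefore has finitely many derivations.

Arguments are evaluated before they are passed, whereas~\cite{AHL16} does not restrict the order of rewriting. With our convention $\Pi_2$ cuts correspond to order $1$.

\section{From grammars to proofs}\label{sec:converse}

This section proves the first inequality of Theorem~\ref{thm:main}. Fix a theory $T$ with addresses and a grammar $\G$ of order at most $k$, where $k\ge1$, such that $L(\G)$ is a Herbrand set for $E$.

The cut formul\ae{} will be versions of Tait's computability predicates~\cite{Tai67}. Statman used such predicates for a speed-up over the axioms of combinatory logic~\cite{Sta79}. We have no axioms about evaluation, and we must also resolve the choices of the grammar. Both difficulties are met by fixing one successful derivation in each model and letting quantifiers range over its nodes.

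\subsection{Addresses}

List the derivations $\mathcal D_1,\dots,\mathcal D_p$ of $\G$, with results $\vec t_1,\dots,\vec t_p$. In a model of $T$, the \emph{selected} derivation is the first $\mathcal D_i$ for which $F(\vec t_i)$ is true. It exists because $L(\G)$ is a Herbrand set. That $\mathcal D_i$ is selected is a closed quantifier-free statement.

For a term $u$ put
\[
u{\cdot}1=d_0(u),\qquad u{\cdot}2=d_0(d_1(u)),\qquad u{\cdot}3=d_1(d_1(u)).
\]
The root of a derivation has address $a_0$, and the $j$-th premise of the node with address $a$ has address $a{\cdot}j$. Since $\{0,10,11\}$ is a prefix code, the addresses of different nodes of a derivation have different values. Given a model and an assignment, $u$ \emph{names} a node of the selected derivation if $u$ equals its address. So $u$ names at most one node, and then $u{\cdot}j$ names its $j$-th premise, if that exists.

We refer to values through \emph{designators}, which belong to the metalanguage.
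\begin{itemize}
\item If $u$ names a node $e\Downarrow w$, then $\val(u)$ denotes $w$.
\item If moreover $e$ is an application, then $\fun(u)$ and $\arg(u)$ denote the results of the first and second premise of that node.
\item If $D$ denotes a pair, then $\fst D$ and $\snd D$ denote its components.
\end{itemize}
In all other cases the designator is undefined. An equation between designators asserts that both are defined and denote the same value.

Consider any condition which depends only on the selected derivation and on the nodes named by finitely many terms. It is a finite Boolean combination of statements ``$\mathcal D_i$ is selected'' and equations $u=a$, where $a$ is an address. It is therefore expressed by a quantifier-free formula, which we write $\cond{\dotsm}$.

\subsection{Cut formul\ae}

For each type $\rho$ and designator $D$ we define a prenex formula $V_\rho[D]=Q_\rho\,K_\rho[D]$. The prefix $Q_\rho$ depends only on $\rho$.
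\[
\begin{array}{lll}
\text{type}&\text{prefix}&\text{matrix}\\[0.5ex]\hline\\[-2ex]
\epsilon&\text{empty}&c=c\\[0.5ex]
o&\exists y&\bigwedge_t\bigl(\cond{D\text{ denotes }t}\to y=t\bigr)\\[0.5ex]
\rho\times\rho'&Q_\rho\sqcup Q_{\rho'}&K_\rho[\fst D]\land K_{\rho'}[\snd D]\\[0.5ex]
\rho\to\rho'&\forall b\,(\bar Q_\rho\sqcup Q_{\rho'})&
\cond{\fun(b)=D}\land K_\rho[\arg(b)]\to K_{\rho'}[\val(b)]
\end{array}
\]
The conjunction ranges over the finitely many closed terms that $D$ can denote. The prefix $\bar Q$ is the dual of $Q$. The operation $\sqcup$ renames the variables of two prefixes apart, regards both as $\Pi_j$ prefixes for the least possible $j$, and merges them block by block.

The truth of $K_\rho[D]$ depends on $D$ only through its denotation. The number of quantifiers in $Q_\rho$ is at most the length of $\rho$.

\begin{lemma}\label{lem:level}
If $\ord\rho=0$ then $Q_\rho$ is existential. If $\ord\rho\le j$ and $j\ge1$ then $Q_\rho$ is $\Pi_{j+1}$.
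\end{lemma}
\begin{proof}
By induction on the type. Only $\rho\to\rho'$ needs comment. Here $Q_{\rho'}$ is $\Pi_{j+1}$ and $\ord\rho\le j-1$. So $Q_\rho$ is existential or $\Pi_j$, and in both cases $\bar Q_\rho$ is $\Pi_{j+1}$.
\end{proof}

\subsection{The proof of the end-sequent}

Let $e:\rho$ be a subexpression of $\G$ with free variables among $x_1:\rho_1,\dots,x_l:\rho_l$. For designators $\vec D=D_1,\dots,D_l$ and a term $u$, let $N(e,\vec D,u)$ be the quantifier-free formula which says that each $D_i$ denotes a value $w_i$ of type $\rho_i$, and that $u$ names a node at which $e[\vec x:=\vec w]$ is evaluated.

\begin{lemma}\label{lem:real}
For all $e$, $\vec D$ and $u$ as above, the sequent
\[
N(e,\vec D,u),\ V_{\rho_1}[D_1],\dots,V_{\rho_l}[D_l]\ \Rightarrow\ V_\rho[\val(u)]
\]
has an $\mathrm{LK}_T$-proof with $\Pi_{k+1}$ cuts and $O(|e|)$ quantifier inferences.
\end{lemma}
\begin{proof}
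By induction on $e$. Write $N$ for the first hypothesis and $\Delta$ for the others, and omit types. A cut with an axiom lets us replace a quantifier-free hypothesis by any stronger one at no cost. Unless stated otherwise, the induction hypothesis is used with the same $\vec D$.

\emph{Unit.} The sequent follows from an axiom by weakening.

\emph{Variable $x_i$.} Here $N$ implies $\val(u)=D_i$, so Lemma~\ref{lem:copy} proves $N,V[D_i]\Rightarrow V[\val(u)]$.

\emph{First-order term $t$.} For each variable $x_i$ of $t$, open the hypothesis $V_o[D_i]$ with an eigenvariable $\beta_i$. Take $t(\vec\beta)$ as the witness in $V_o[\val(u)]$. Under $N$, the designator $\val(u)$ denotes $t(\vec w)$, and the opened hypotheses give $\beta_i=w_i$. So $t(\vec\beta)=t(\vec w)$, and the resulting quantifier-free sequent is valid.

\emph{Pair $(e_1,e_2)$.} The formula $N$ implies $N(e_j,\vec D,u{\cdot}j)$ for $j=1,2$, so we have $N,\Delta\Rightarrow V[\val(u{\cdot}j)]$. Lemma~\ref{lem:copy} proves
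\[
N,\ V[\val(u{\cdot}1)],\ V[\val(u{\cdot}2)]\Rightarrow V[\val(u)],\tag{$*$}
\]
and two cuts finish the case.

\emph{Application $e_1e_2$.} Again it suffices to prove $(*)$. Instantiate the first quantifier $\forall b$ of $V[\val(u{\cdot}1)]$ by $u$. The formula $N$ implies $\fun(u)=\val(u{\cdot}1)$ and $\arg(u)=\val(u{\cdot}2)$. So Lemma~\ref{lem:copy} applies, with the variables ordered as in the merged prefix.

\emph{Choice $e_1\mid e_2$.} The formula $N$ implies $N(e_1,\vec D,u{\cdot}1)\lor N(e_2,\vec D,u{\cdot}1)$. The two induction hypotheses and a propositional inference give $N,\Delta\Rightarrow V[\val(u{\cdot}1)]$. Since $N$ implies $\val(u)=\val(u{\cdot}1)$, we conclude by Lemma~\ref{lem:copy} and a cut.

\emph{Declaration $\Let{x}{e_1}{e_2}$.} Use the induction hypothesis for $e_1$ at $u{\cdot}1$, and for $e_2$ at $u{\cdot}2$ with the further designator $\val(u{\cdot}1)$ for $x$. A cut gives $N,\Delta\Rightarrow V[\val(u{\cdot}2)]$, and we pass to $\val(u)$ as before. For a pair pattern use the designators $\fst\val(u{\cdot}1)$ and $\snd\val(u{\cdot}1)$. Their formul\ae{} $V$ follow from $V[\val(u{\cdot}1)]$ by Lemma~\ref{lem:copy}.

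\emph{Abstraction $\lambda x.e'$.} Write $V[\val(u)]$ as $\forall b\,U(b)$, let $\beta$ be a new variable, and put $B=\cond{\fun(\beta)=\val(u)}$. If $B$ holds then $\beta$ names an application node, so $\val(\beta{\cdot}3)=\val(\beta)$. If $N$ holds as well, the function applied at that node is $\lambda x.e'[\vec x:=\vec w]$. Hence $N\land B$ implies $N(e',(\vec D,\arg(\beta)),\beta{\cdot}3)$, and the induction hypothesis yields
\[
N,\ B,\ \Delta,\ V[\arg(\beta)]\Rightarrow V[\val(\beta{\cdot}3)].
\]
Lemma~\ref{lem:copy} proves the three sequents
\[
\Rightarrow B,\,U(\beta)\qquad\quad
\Rightarrow V[\arg(\beta)],\,U(\beta)\qquad\quad
V[\val(\beta{\cdot}3)]\Rightarrow U(\beta).
\]
Three cuts give $N,\Delta\Rightarrow U(\beta)$. As $\beta$ does not occur in $N$ or $\Delta$, the rule $\forall$ applies.

Every cut formula is quantifier-free or has the form $V_{\rho'}[D]$ with $\ord\rho'\le k$. By Lemma~\ref{lem:level} all cuts are $\Pi_{k+1}$. The induction hypothesis is used once for each immediate subexpression. The number of new quantifier inferences is linear in the lengths of the types of $e$ and its immediate subexpressions or, for a first-order term, in one plus the number of its variables. Summing gives $O(|e|)$.
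\end{proof}

Apply the lemma to $\G$ and $u=a_0$. The hypothesis $N$ is then valid, so we obtain a proof of $V_{o^m}[\val(a_0)]$. This is an existential formula whose matrix says that $\vec y$ equals the result of the selected derivation. The matrix therefore implies $F(\vec y)$. Lemma~\ref{lem:copy} and a final cut prove $E$. Hence $q_{k+1}(E)=O(|\G|)$, with a constant independent of $k$ and $T$.

\section{From proofs to grammars}\label{sec:forward}

Extracting a higher-order program from a proof is not new~\cite{GK05,AHL20}. The equivalence needs a version that has order $k$ for $\Pi_{k+1}$ cuts and whose size does not depend on the propositional part of the proof. We use a continuation interpretation in the style of classical realisability~\cite{Kri09}. One order is saved by returning $\Sigma_1$ witnesses as results and letting a non-deterministic choice decide which cut receives them. This section applies to any $\mathrm{LK}_T$ and to pure LK.

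\begin{lemma}\label{lem:extract}
Let $k\ge1$ and let $\pi$ be a proof of $E$ with $\Pi_{k+1}$ cuts and $n$ quantifier inferences. There is a grammar $\G_\pi$ of order at most $k$ and size $O(n^3)$ whose language is a Herbrand set for $E$.
\end{lemma}

This gives the second inequality of Theorem~\ref{thm:main}.

We first tidy $\pi$. Rename eigenvariables so that each occurs only above its own inference, and replace all other free variables by $c$. Suppose a cut formula has more than $n$ quantifiers. Then all its ancestors are quantified, so none occurs in an axiom. Erasing them from one premise lets us replace the cut by weakenings. The same argument shows $m\le n$, since the empty sequent is unprovable. We may thus assume that every formula of $\pi$ is prenex, with at most $n$ quantifiers in at most $k+1$ blocks.

\subsection{Types and refutations}

Let $X=o^n$ and let $\vec c:X$ be the constant tuple. For $w:X$, let $w\triangleleft\vec t$ consist of the last $n$ entries of the sequence $w,\vec t$. We count quantifier-free formul\ae{} as $\Sigma_1$, and put
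\[
\tau(A)=
\begin{cases}
X&\text{if $A$ is $\Sigma_1$},\\
o\times\tau(B)&\text{if $A=\forall vB$},\\
\tau(\bar A)\to X&\text{otherwise}.
\end{cases}
\]
Suppose $A$ has exactly $j\ge1$ non-empty blocks. By induction, $\tau(A)$ has order $j-1$ if $A$ begins with $\exists$, and order $\max\{j-2,0\}$ if it begins with $\forall$. For formul\ae{} of $\pi$ the order is thus at most $k$, and the length of $\tau(A)$ is $O(n^2)$.

Fix a model $M$, and let $W,W'$ range over sets of values of type $X$. A closed expression \emph{reaches} $W$ if some evaluation of it ends in $W$. For closed $A$ we define when a value $w:\tau(A)$ \emph{refutes $A$ at $W$}.
\begin{itemize}
\item If $A=\exists\vec y\,G$ with $G$ quantifier-free and $\vec y$ possibly empty: $w\triangleleft\vec t\in W$ for all closed terms $\vec t$ with $M\models G(\vec t)$.
\item If $A=\forall vB$: $w=(t,w')$, where $w'$ refutes $B(t)$ at $W$.
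\item Otherwise: $w\,w'$ reaches $W'$ whenever $W'\supseteq W$ and $w'$ refutes $\bar A$ at $W'$.
\end{itemize}
Refutation persists when $W$ grows. Every value of type $X$ refutes a false quantifier-free formula, and a refutation of a true one belongs to $W$.

Let $A$ be quantified, and let $e,e':X$ be expressions with distinguished variables $z:\tau(A)$ and $z':\tau(\bar A)$ respectively. We define an expression $\cut_A(z.e,\,z'.e')$. If $A$ begins with $\forall$, it is $\cut_{\bar A}(z'.e',\,z.e)$. If $A$ begins with $\exists$ and is not $\Sigma_1$, it is
\[
\Let{z}{\lambda z'.e'}{e}.
\]
If $A=\exists y_1\dotsm\exists y_l\,G$ is $\Sigma_1$, it is
\[
\Let{x}{(\Let{z}{\vec c}{e})}{\bigl(x\ \big|\ \Let{z'}{(x_{n-l+1},(\dots(x_n,\vec c\,)\dots))}{e'}\bigr)},
\]
where the entries $x_i$ of $x$ are obtained by pair patterns.

Call $z.e$ \emph{good for $A$ at $W$} if $e[z:=w]$ reaches $W'$ whenever $W'\supseteq W$ and $w$ refutes $A$ at $W'$.

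\begin{lemma}\label{lem:cut}
If $z.e$ is good for $A$ and $z'.e'$ is good for $\bar A$ at $W$, then $\cut_A(z.e,\,z'.e')$ reaches $W$.
\end{lemma}
\begin{proof}
Assume $A$ begins with $\exists$. If $A$ is not $\Sigma_1$, then $\lambda z'.e'$ refutes $A$ at $W$ and we are done.

Otherwise let $W'$ be $W$ together with all tuples whose last $l$ entries satisfy $G$. Then $\vec c$ refutes $A$ at $W'$, so $x$ can receive a value in $W'$. If this value is in $W$, return it. If not, its last $l$ entries falsify $\bar G$. The value given to $z'$ then refutes $\bar A$ at $W$, so $e'$ reaches $W$.
\end{proof}

\subsection{Production rules}

Going upwards through $\pi$, we attach a variable of type $\tau(A)$ to each occurrence of a formula $A$, and an expression $[\psi]:X$ to each subproof $\psi$. The end-formula receives the variable $z_0$. Side formul\ae{} keep their variables, and eigenvariables become variables of type $o$. At each point, $\ret$ is the choice between all variables of type $X$ in scope.

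Call a subproof \emph{trivial} if it has no quantifier inference. For trivial $\psi$ put $[\psi]=\ret$. Otherwise, let the last inference of $\psi$ have the premise $\psi_0$, or the premises $\psi_0,\psi_1$. Let $z$ be the variable of its principal formula, if there is one, and let $z',z''$ be new variables.
\begin{enumerate}
\item \emph{Structural rules and $\lor$.} Auxiliary formul\ae{} inherit $z$, and $[\psi]=[\psi_0]$.
\item \emph{$\land$ and quantifier-free cuts.} Conjuncts inherit $z$, and cut formul\ae{} receive $z_0$. If neither premise is trivial, $[\psi]=[\psi_0]\mid[\psi_1]$. Otherwise $[\psi]$ is the expression of the non-trivial premise.
\item \emph{Cut on a quantified formula $A$.} If a premise is trivial, $[\psi]=\ret$. Otherwise the cut formul\ae{} receive $z'$ and $z''$, and $[\psi]=\ret\mid\cut_A(z'.[\psi_0],\,z''.[\psi_1])$.
\item \emph{$\forall$ with eigenvariable $\alpha$.} $[\psi]=\ret\mid\Let{(\alpha,z')}{z}{[\psi_0]}$.
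\item \emph{$\exists$ with witness $t$ and a $\Sigma_1$ principal formula.} $[\psi]=\ret\mid\Let{z'}{z\triangleleft t}{[\psi_0]}$.
\item \emph{$\exists$ with witness $t$ and any other principal formula $\exists vB$.}
\[
[\psi]=\ret\mid\cut_{B(t)}\bigl(z'.[\psi_0],\ z''.\,z\,(t,z'')\bigr).
\]
\end{enumerate}
In cases 4--6 the auxiliary formula receives $z'$. The construction does not depend on $M$. Cases 1 and 2 do not change the scope, so every $[\psi]$ has $\ret$ among its alternatives.

\begin{lemma}\label{lem:sound}
Let $\theta$ assign values to the variables in scope at $\psi$. Suppose that for every formula $A$ in the end-sequent of $\psi$, the value of its variable refutes $A\theta$ at $W$. Then $[\psi]\theta$ reaches $W$.
\end{lemma}
\begin{proof}
By induction on $\psi$. In a trivial proof, the quantifier-free members of the end-sequent form a valid sequent. One of them is true in $M$ under $\theta$, so its variable has a value in $W$ and $\ret$ reaches $W$. This also settles case 3 when a premise is trivial.

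In case 1 the hypothesis passes to the premise, since a true disjunct makes the disjunction true. In case 2, if the principal conjunction is true then $\ret$ reaches $W$. Otherwise, and always for a cut, some premise has a false auxiliary formula, and the hypothesis holds for that premise. Its expression is an alternative of $[\psi]$, also when it is trivial.

In cases 4 and 5 the value given to $z'$ refutes the auxiliary formula by definition. In the rest of case 3, the induction hypothesis and persistence show that both arguments of $\cut_A$ are good, so Lemma~\ref{lem:cut} applies. In case 6 the first argument is good for the same reason. For the second, if $w$ refutes $\bar B(t)\theta$ at $W'\supseteq W$, then $(t\theta,w)$ refutes $(\forall v\bar B)\theta$ at $W'$. Hence $\theta(z)\,(t\theta,w)$ reaches $W'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $\G_\pi$ evaluate $\Let{z_0}{\vec c}{[\pi]}$ and return the last $m$ entries. Given a model $M$, let $W$ be the set of tuples whose last $m$ entries satisfy $F$. Then $\vec c$ refutes $E$ at $W$. By Lemma~\ref{lem:sound}, some member of $L(\G_\pi)$ satisfies $F$ in $M$. So $L(\G_\pi)$ is a Herbrand set.

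Apart from $O(n)$ copies of $\ret$, syntax is contributed only by the $n$ quantifier inferences and by the fewer than $n$ binary inferences with two non-trivial premises. Each of these, and each copy of $\ret$, contributes $O(n)$ subexpressions of cost $O(n)$ and boundedly many of cost $O(n^2)$. The size is therefore $O(n^3)$. All types have order at most $k$.
\end{proof}

\subsection{The shape of the extracted grammar}

\begin{lemma}\label{lem:shape}
The language $L(\G_\pi)$ is generated by a context-free grammar of size $n^{O(1)}$ if $k=1$, and by a grammar of order at most $k-1$ and size $2^{n^{O(1)}}$ if $k\ge2$. Up to renaming, the first-order terms of these grammars are variables, $c$, and the witnesses of the tidied proof $\pi$.
\end{lemma}
\begin{proof}
Types of universal formul\ae{} have order less than $k$. So a variable $z$ of order $k$ is bound only by a declaration $\Let{z}{\lambda z'.e'}{e}$, and it is used only as the head of an application. These abstractions and variables are the only subexpressions of order $k$.

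For $k=1$, apply $\lambda$-lifting~\cite{Joh85}. Pass the variables of order $0$ in scope at each such declaration as additional parameters, and move the declarations to the top in the order in which their abstractions end.

For $k\ge2$, replace each application $z\,e''$ by $\Let{z'}{e''}{e'}$ and delete the declaration, working from the inside outwards. The size of the result of one such step is bounded, up to a constant factor, by the product of the sizes of the results for $e$ and $e'$. The final size is thus $2^{O(|\G_\pi|)}$.
\end{proof}

\section{Pure LK}

Section~\ref{sec:converse} uses equality both to name nodes and to state that a variable stands for a given term. We now examine what can be done without it.

\subsection{Register systems}

A \emph{register system} has registers $x_1,\dots,x_r$, of which $m$ are marked as output, and a finite set $I$ of instructions $x_i:=t(x_1,\dots,x_r)$. It starts with $c$ in every register and executes instructions in any order.

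\begin{lemma}\label{lem:reg}
For a context-free grammar $\G$ of size $s$ there is a register system with $O(s)$ registers and $O(s)$ instructions which outputs each member of $L(\G)$ within $2^{O(s^2)}$ steps. Each instruction copies a register or applies a first-order term of $\G$.
\end{lemma}
\begin{proof}
Reserve a register for each occurrence of $o$ in the type of each subexpression and each bound variable of order $0$. A first-order term is evaluated by one instruction. The other constructs copy registers. For a call $A_je$, copy the value of $e$ to $x_j$, evaluate $e_j$, and copy the result back. While $e_j$ is being evaluated only $A_1,\dots,A_{j-1}$ are called, so no value is overwritten while it is still needed. Each evaluation of a body executes $O(s)$ instructions of its own and makes at most $s$ calls. Calls are nested at most $s$ deep.
\end{proof}

The next lemma holds the entire state of such a system in the variables of one formula. The formul\ae{} $R_j$ in its proof extend the canonical solution of~\cite{HLRW14}. The $J_i$ are the familiar jump construction for shortening inductions; see~\cite{Ore79,Pud98}.

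\begin{lemma}\label{lem:clock}
Fix $k\ge1$ and let $n\ge1$. Suppose the tuples that a register system outputs within $N=2_k(n)$ steps form a Herbrand set for $E$ in pure logic. Then $E$ has a pure LK-proof with $\Pi_{k+1}$ cuts and $O_k(r(|I|+n))$ quantifier inferences.
\end{lemma}
\begin{proof}
In this proof $a,b,x,y,z$ stand for $r$-tuples and $\vec c$ is the initial state. For $j\le N$ let $R_j(x)$ be the disjunction of $F(\vec t)$ over all outputs $\vec t$ of runs of at most $j$ steps from $x$. In any structure let $\dist(x)$ be the least $j$ with $R_j(x)$, or $N+1$ if there is none. By assumption $\delta=\dist(\vec c)\le N$. Put $\#x=\max\{\delta-\dist(x),0\}$. The following relations are Boolean combinations of instances of the $R_j$, and hence quantifier-free:
\begin{align*}
Z_j(a)&:\quad \#a=\min\{j,\delta\},\\
S(x,y)&:\quad \#y=\min\{\#x+1,\delta\},\\
\Add(x,a,y)&:\quad \#y=\min\{\#x+2^{\#a},\delta\}.
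\end{align*}
Since $2^\delta\ge\delta$, the formula $Z_0(\vec c)$ and the following formul\ae{} are valid:
\begin{align}
Z_0(a)&\to(\Add(x,a,y)\leftrightarrow S(x,y)),\label{u1}\\
S(a,b)\land\Add(x,a,y)&\to(\Add(y,a,z)\leftrightarrow\Add(x,b,z)),\label{u2}\\
Z_j(a)&\to(S(a,b)\leftrightarrow Z_{j+1}(b)),\label{u3}\\
Z_0(x)\land Z_j(a)\land\Add(x,a,y)&\to Z_{2^j}(y).\label{u4}
\end{align}

The sentence $\Succ=\forall x\exists y\,S(x,y)$ has a cut-free proof with $O(r(|I|+1))$ quantifier inferences, using the witnesses $x$, $\iota(x)$ and $\iota(\vec c)$ for $\iota\in I$. Indeed, $x$ itself serves if $\#x=\delta$. If $0<\#x<\delta$, some instruction lowers $\dist(x)$ by exactly one. If $0=\#x<\delta$, some instruction lowers $\dist(\vec c)$ by exactly one.

Let $J_0(a)$ be a tautology and let $J_{i+1}(a)$ be
\[
J_i(a)\ \land\ \forall x\,\bigl(J_i(x)\to\exists y\,\Add(x,a,y)\bigr)\ \land\ \forall x\forall y\,\bigl(J_i(x)\land\Add(x,a,y)\to J_i(y)\bigr).
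\]
By induction $J_i$ has a $\Pi_{i+1}$ prenex form. Assuming $\Succ$, we claim that each $J_i$ holds on $Z_0$ and is preserved by $S$. Suppose this for $J_i$. That $J_{i+1}$ holds on $Z_0$ follows from~\eqref{u1}. Now let $J_{i+1}(a)$ and $S(a,b)$. Then $J_i(b)$. For any $x$ with $J_i(x)$ there is $y$ with $\Add(x,a,y)$ and $J_i(y)$. By~\eqref{u2}, the $z$ with $\Add(x,b,z)$ are exactly those with $\Add(y,a,z)$. Such a $z$ exists, and all of them satisfy $J_i$. So $J_{i+1}(b)$ holds.

Let $Y_j$ be a $\Pi_{k+1}$ prenex form of $\exists a\,Z_j(a)\land\forall a\,(Z_j(a)\to J_k(a))$. We have
\[
\Succ\Rightarrow Y_0,\qquad \Succ,Y_j\Rightarrow Y_{j+1},\qquad \Succ,Y_n\Rightarrow\exists y\,Z_N(y).
\]
The first follows from the claim, and the second from the claim and~\eqref{u3}. For the third, suppose $Z_j(a)$ and $J_{i+1}(a)$. Taking $x=\vec c$ and using~\eqref{u4}, we find $y$ with $Z_{2^j}(y)$ and $J_i(y)$. Repeat this $k$ times.

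Now read tuples as single variables or constants, and $Z_j$, $S$, $\Add$ as predicate symbols. We have shown that each of the three sequents follows logically from $Z_0(\vec c)$ and the universal closures of \eqref{u1}--\eqref{u4} for $O(k)$ indices. Up to the names of the predicate symbols, these three entailments depend only on $k$. Fix a cut-free proof of each, substitute back, and cut away the universal closures, whose matrices are tautologies. Each sequent then has a proof with $O_k(r)$ quantifier inferences.

Cuts on $Y_0,\dots,Y_n$ and $\Succ$ give $\exists y\,Z_N(y)$. Finally, $Z_N(y)$ implies $R_0(y)$ if $\delta>0$, while $R_0(\vec c)$ holds if $\delta=0$. So $E$ follows with two instantiations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The second inequality is Lemma~\ref{lem:extract}. For the first, let $\G$ be a grammar of order at most $k$ and size $s$ which generates a Herbrand set.

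Work over $T_0$, with $d_0,d_1$ not occurring in $E$ or $\G$. Pass to a proof by Section~\ref{sec:converse} and back to a grammar by Lemma~\ref{lem:shape}. If the order is at least $2$, this lowers it by one at exponential cost. At order $1$ it gives a context-free grammar at polynomial cost. After $k$ rounds we have a context-free grammar $\G'$ of size $2_{k-1}(s^{O_k(1)})$ which generates a Herbrand set.

The witnesses used in Section~\ref{sec:converse} are variables, first-order terms of the grammar, and terms built from $d_0,d_1$ over a variable or $c$. Replace every $d_i(t)$ in $\G'$ by $t$. Identical atoms remain identical, so the language is still a Herbrand set. Every first-order term of $\G'$ is now a variable, $c$, or a renamed term of $\G$. Lemma~\ref{lem:reg} gives a register system which outputs a Herbrand set within $L=2_k(s^{O_k(1)})$ steps.

If $k=1$, this system has polynomially many registers and instructions, and Lemma~\ref{lem:clock} finishes the proof.

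Suppose instead that the function symbols of $E$ are at most unary. We may assume the same of $\G$, since replacing all terms headed by other function symbols by $c$ again preserves Herbrand sets. Each first-order term $t$ of $\G$ then has at most one variable. Each component of an output is thus obtained from $c$ by at most $L$ applications of such terms. So the system with $m\le s$ registers and the at most $ms$ instructions $x_i:=t(x_i)$ outputs a Herbrand set within $mL$ steps. Apply Lemma~\ref{lem:clock} to it.
\end{proof}

\subsection{A binary function symbol}

We prove Theorem~\ref{thm:fail}. The language has the constant $c$, unary function symbols $s,g$, a binary function symbol $f$ and a unary predicate $P$. For $1\le j\le h$ and $0\le i\le i'\le h$ define
\[
p^j_{[i,i]}=s^j(g(s^i(c))),\qquad
p^j_{[i,i']}=f\bigl(p^j_{[i,i'-1]},\,p^j_{[i+1,i']}\bigr)\quad(i<i').
\]
Put $t_j=p^j_{[0,h]}$ and
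\[
E_h=\exists v\,\Bigl(P(v)\lor\bigwedge_{j=1}^h\neg P(t_j)\Bigr).
\]
Any finite set containing $t_1,\dots,t_h$ is a Herbrand set, and these terms have depth at most $3h+1$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}(2)]
Let $\rho_1=\epsilon\to o$ and $\rho_{i+1}=\rho_i\to\rho_i$, so that $\rho_i$ has order $i$. Define $B_i:\rho_i$ by $B_1=\lambda z.c$,
\[
B_2=\lambda p.\lambda z.\,\Let{x}{p\unit}{\Let{y}{p\unit}{\bigl(c\mid s(x)\mid g(x)\mid f(x,y)\bigr)}},
\]
and $B_i=\lambda p.\lambda x.\,p\,(p\,x)$ for $i\ge3$. Declare $A_0=B_k$ and $A_{i+1}=\lambda x.\,A_i(A_i\,x)$ for $i<n$. The expression $A_nB_{k-1}\dotsm B_1$ applies $B_2$ to $B_1$ exactly $2_{k-1}(n)$ times. Applied to $\unit$, it generates all closed terms of depth at most $2_{k-1}(n)$. This grammar has order $k$ and size $O_k(n)$.
\end{proof}

Call a term \emph{$j$-marked} if it has a subterm $f(u_1,u_2)$ in which $u_1$ or $u_2$ has the form $s^j(g(u'))$. Instances of $j$-marked terms are $j$-marked, and $t_j$ is $j'$-marked only for $j'=j$. Call a term \emph{$j$-critical} if it is $j$-marked and has an instance that is a subterm of $t_j$. A term is then critical for at most one $j$. The next lemma adapts Cook's argument for pebbling pyramids~\cite{Coo74}.

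\begin{lemma}\label{lem:mark}
Let $u$ have fewer than $h$ variables, let $t$ not be $j$-critical, and suppose $t_j$ is an instance of $u[v:=t]$. If $u[v:=t]$ is $j$-marked, then so is $u$.
\end{lemma}
\begin{proof}
Suppose $u$ is not $j$-marked, and write $t_j=u\theta$. The symbol $f$ at the head of the mark in $u[v:=t]$ cannot lie in a copy of $t$, for then $t$ would be $j$-critical. So it lies in $u$. In $t_j$ it is the head of some $p^j_{[i,i+1]}$. Hence $u$ contains all $h$ occurrences of $f$ on a branch of $t_j$. This branch passes through the terms $p^j_{I_l}$ for a chain of intervals
\[
[0,h]=I_0\supset I_1\supset\dots\supset I_h,\qquad I_l\setminus I_{l+1}=\{i_l\}.
\]
Let $l<h$. The argument of $p^j_{I_l}$ that lies off the branch contains an occurrence of $g(s^{i_l}(c))$. This occurrence of $g$ does not belong to $u$, since otherwise $u$ would be $j$-marked. So it lies in $y_l\theta$ for a variable $y_l$ occurring in the corresponding argument of $u$.

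The term $y_l\theta$ contains $g(s^{i_l}(c))$, and it contains $g(s^i(c))$ only for $i\in I_l$. Since $i_l\notin I_{l'}$ for $l'>l$, the variables $y_0,\dots,y_{h-1}$ have distinct values. Thus $u$ has at least $h$ variables, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(1)]
Suppose a proof of $E_h$, possibly in a larger language, has $n<h/2$ quantifier inferences. Replace all free variables other than eigenvariables by $c$.

Next we bound the nesting of quantifiers. The \emph{rank} of a formula is its depth of quantifier nesting. Let $\mathcal R$ be the set of ranks of the principal formul\ae{} of quantifier inferences. In every formula, consider the maximal subformul\ae{} that begin with a quantifier and have rank outside $\mathcal R$. Replace each by a new propositional letter $Q$ if it is universal, and by $\bar Q$ if it is existential. This operation commutes with substitution and duality, and it preserves all axioms and inferences. The end-formula is unchanged, as $\bar Q$ is unprovable. Quantifiers are now nested at most $|\mathcal R|\le n$ deep. So every atom of the proof contains at most $2n<h$ variables, free or bound.

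The proof has fewer than $h$ witness terms. Fix $j$ such that none of them is $j$-critical. We evaluate formul\ae{} under assignments $\theta$ of closed terms to variables. An atom $P(u)$ is true under $\theta$ if
\[
u\theta=t_j\quad\text{and the term $u$ itself is $j$-marked}.
\]
All other atoms are false. Connectives have their usual meaning, and quantifiers range over the closed terms.

Let $\forall vA$ or $\exists vA$ be the principal formula of an inference, and let $t$ be its eigenvariable or witness. Then $t$ is not $j$-critical. By induction on $A$, with Lemma~\ref{lem:mark} at the atoms, $A[v:=t]$ is true under $\theta$ if and only if $A$ is true under $\theta[v\mapsto t\theta]$. The truth of a formula also depends only on its free variables. These are the two facts needed in the usual soundness proof for the quantifier rules. The axioms and the other rules are sound for any two-valued evaluation.

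Hence $E_h$ is true. But $P(v)$ is always false, because a variable is not $j$-marked, and $P(t_j)$ is true. So $E_h$ is false, a contradiction.
\end{proof}

\section{Conclusion}

Over a theory with equality and addresses, the quantifier complexity of a prenex existential theorem under $\Pi_{k+1}$ cuts is determined, up to a polynomial, by the order-$k$ grammars for its Herbrand sets. In that setting cut-introduction reduces to grammar compression at every level $k\ge1$, and lower bounds through grammars lose at most a polynomial. The same holds in pure LK for $\Pi_2$ cuts, and at each fixed level for unary function symbols.

The results also locate the level at which quantifier-free axioms begin to matter. For equality-free sentences, passing from pure LK to $\mathrm{LK}_{T_0}$ reduces the number of quantifier inferences by at most a polynomial under $\Pi_2$ cuts. Under $\Pi_3$ cuts the sentences $E_h$ need only $O(\log h)$ of them in $\mathrm{LK}_{T_0}$, against $h/2$ in pure LK with any cuts.

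We have not determined whether Theorem~\ref{thm:main} holds with equality alone, without addresses, nor whether its second inequality extends to non-prenex cuts.

\end{document}
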